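# Subspace Clustering When Most Features Are Irrelevant via Sign-Flip Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subspace clustering when $D$ true features are mixed with $D_1$ irrelevant ones. For random $d$-dimensional subspaces with $\rho d+1$ points on each and $N$ points in total, the robust Dantzig selector of Qu and Xu tolerates $D_1$ of order $D\log\rho/(d\log(DN))$. We propose "sign-flip screening", which tolerates $D_1=D^{1+\rho-\varepsilon}$ for every fixed $\rho>1$ and $\varepsilon>0$. The irrelevant features may be chosen by an adversary who knows everything about the clean data except the sign of each point. The method identifies the true features exactly if $D_1<D$ or if the irrelevant features have a conditional density. Otherwise it returns a list, of asymptotically optimal length, that contains the true feature set. For completely arbitrary irrelevant features and sufficiently large constant $\rho$, a second polynomial-time algorithm recovers all clusters exactly whenever $D_1\le(1-\delta)D$. No algorithm can do so at $D_1=D$.

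## 1 Introduction

High-dimensional data sets are often assembled by recording every available measurement. The features that carry a low-dimensional structure may then be a small minority, and the remaining features may have large magnitudes or structures of their own. This paper asks how many such features subspace clustering can withstand.

In subspace clustering the samples lie on a union of linear subspaces, and the goal is to group them accordingly. Sparse subspace clustering (SSC) [8] does this by writing each sample as a sparse combination of the others. It is analyzed for clean data in [17], for noisy data in [18, 21], and for missing entries in [3, 19]. A thresholding method that handles erasures is given in [11]. None of these guarantees allows corrupted features of unbounded magnitude.

Qu and Xu [15] introduced the problem with irrelevant features. They combined the Dantzig selector with the robust inner product of [4]. In the random model their method succeeds for
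$$D_1\lesssim \frac{D\log\rho}{d\,(\log D+\log N)}.\tag{1}$$
We know of no better published guarantee for this problem when the clean data matrix has full row rank.

One can also treat the features as data points. The true ones lie in a subspace of $\mathbb R^N$ of dimension about $N/\rho$, so robust subspace recovery is relevant. The methods in [10, 14] reach $D_1\approx(\rho-1)D$. They need outliers in general position, and they need linear dependencies among the true features, which disappear when there are many subspaces. Coherence Pursuit [16] and the outlier test of [11] score points by their inner products and are the closest in spirit to our first method. They are analyzed for uniformly random outliers and, in [16], for small groups of structured ones.

**Our contribution:** We improve (1) in two ways.

- If the irrelevant features carry no information on the signs of the clean points, we tolerate $D^{1+\rho-\varepsilon}$ of them. The sampling density $\rho$ thus moves from a logarithmic factor into the exponent. This case includes every matrix of irrelevant features that is independent of the clean data.
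- With no assumption on the irrelevant features, we tolerate $(1-\delta)D$ of them for large constant $\rho$, and we recover the clusters exactly. The leading constant $1$ is optimal.

## 2 Problem setup and method

### 2.1 Notations and model

We use the random model of [15, 17]. The $N=Ln$ samples are split into unknown clusters $I_1,\dots,I_L$ of size $n=\rho d+1$. For $j\in I_l$ the clean point is $x_j=U_lb_j\in\mathbb R^D$. Here $U_l$ is a uniformly random $D\times d$ matrix with orthonormal columns, $b_j$ is uniform on the unit sphere of $\mathbb R^d$, and all these variables are independent.

We observe $X\in\mathbb R^{M\times N}$ with $M=D+D_1$. An unknown set $A$ of $D$ rows holds the clean matrix $X_A=[x_1,\dots,x_N]$. The remaining set $O$ of rows holds the irrelevant features $X_O$. The numbers $D,d,\rho$ are known.

We write $f_k$ for row $k$ of $X$, $X_R$ for the rows in a set $R$, and $X_{R,T}$ for the submatrix with rows $R$ and columns $T$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Running times refer to real arithmetic, where eigendecompositions and convex programs with efficient separation count as polynomial-time steps.

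We call $X_O$ **sign-blind** if $(X_A\operatorname{diag}(\xi),X_O)$ has the same law as $(X_A,X_O)$ for every $\xi\in\{\pm1\}^N$. For example, $X_O$ may be any randomized function of the clusters, the subspaces and all the matrices $x_jx_j^T$.

### 2.2 Method

Flipping the sign of a clean point leaves the inner product of two true features unchanged. It does change the inner product of a true feature with an irrelevant one. The latter is therefore a sum with random signs, and after self-normalization it is sub-Gaussian with variance proxy $1$. For two true features, the same statistic turns out to be nearly Gaussian with variance $1+\rho$. We exploit this difference in the tails. Self-normalization under sign symmetry is classical [7], and growing a planted set from a seed is familiar from the planted clique problem [1].

Fix a level $u>0$. For a set $S$ of features and $m\notin S$, let $\Phi=X_S\operatorname{diag}(f_m)$, so that $\Phi\mathbf 1=(\langle f_h,f_m\rangle)_{h\in S}$. We say that $S$ *attracts* $m$ if
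$$\|\Phi\mathbf 1\|>\|\Phi\|_F+\sqrt{2u}\,\|\Phi\|.\tag{2}$$

**Sign-Flip Screening:** Let $s=\lceil u^2\rceil$. For each feature $k$:

1. Among the features $m$ attracted by $\{k\}$, keep the $s$ with the largest $|\langle f_k,f_m\rangle|$, or all of them if there are fewer. Break ties by index. Call this seed $S(k)$.
2. Let $F(k)$ consist of $k$, the seed $S(k)$, and all features attracted by $S(k)$. Feature $k$ *votes* for the candidate $F(k)$.

This takes $O(M^2Nu^4)$ operations. On a candidate $F$ we then run SSC, that is, for each $i$ we compute a basic optimal solution of
$$\min_c\|c\|_1\quad\text{s.t.}\quad X_Fc=X_{F,i},\quad c_i=0.\tag{3}$$
We call $F$ *admissible* if $|F|>d$ and, for $i=1$, this solution exists and has at most $d$ nonzero entries.

**Subspace Detection Property:** As in [15], this property holds if every sample receives a nonzero coefficient vector supported on other samples of its own cluster.

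When $X_O$ is arbitrary, test (2) can be fooled. Our second algorithm therefore works on the samples. It lists approximate clusters, completes them by robust regression, and validates them by a rank test (Section 4.2).

## 3 Main Results

We first recall the guarantee for clean data [17, Theorem 1.2]. There is a constant $c(\rho)>0$ such that, if
$$1<\rho\le e^{d/2},\qquad d<\frac{c^2(\rho)\log\rho}{12\log N}\,D,\tag{4}$$
then SSC on $X_A$ has the subspace detection property with probability at least $1-p_0$, where $p_0=2/N+Ne^{-\sqrt\rho d}$. The same bound on $d$ is assumed in [15].

**Theorem 1** (Sign-blind model). *Fix $\rho>1$ and $0<\varepsilon<\min(1,\rho-1)$. There are a constant $C=C(\rho,\varepsilon)$ and a universal constant $C_0$ such that the following holds. Suppose that $X_O$ is sign-blind, $D\ge C(d+\log N)$, $N\ge(\log D)^{C_0}$, and*
$$D_1\le D^{1+\rho-2\varepsilon}.$$
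*Run sign-flip screening with $u=(1+\rho-\varepsilon)\log D$.*

*(a) For each $k\in A$, we have $F(k)=A$ with probability at least $1-3D^{-\varepsilon}$.*

*(b) With probability at least $1-3D^{-\varepsilon/2}$, the set $A$ receives at least $(1-D^{-\varepsilon/2})D$ votes. At most $(1-D^{-\varepsilon/2})^{-1}M/D$ candidates receive that many.*

*(c) If $D_1<D$, then $A$ receives strictly more votes than any other candidate, with probability at least $1-2D^{1-\rho+\varepsilon}-D^{-1}$.*

*(d) If (4) holds and $X_O$ has a density conditionally on $X_A$, then $A$ is the unique largest admissible candidate, with probability at least $1-3D^{-\varepsilon}-p_0$.*

*In each case, under (4), SSC on the recovered set $A$ has the subspace detection property outside a further event of probability at most $p_0$.*

**Theorem 2** (Adversarial model). *For every $\delta\in(0,1/2]$ there are constants $\rho_0$ and $C$, depending only on $\delta$, and an algorithm running in time $(MN)^C$ with the following property. Suppose that $\rho\ge\rho_0$, $D\ge C\rho d\log N$, and*
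$$D_1\le(1-\delta)D.$$
*With probability at least $1-p_0$ over the clean data, the algorithm outputs exactly $\{I_1,\dots,I_L\}$, simultaneously for all $X_O$.*

The next statement shows that the threshold $D_1=D$ and the list length $M/D$ cannot be improved.

**Proposition 3** (Lower bounds). *Let $L\ge2$. Consider the worst case over $A$, the clusters, and matrices $X_O$ independent of the clean data.*

*(a) If $D_1\ge D$, no algorithm recovers the clusters, or achieves the subspace detection property, with probability above $1/2$.*

*(b) No list of $\ell$ feature sets contains $A$ with probability above $\ell/\lfloor M/D\rfloor$.*

**Remark 1.** For fixed $\rho$, condition (4) implies $D\ge C(d+\log N)$ once $d$ and $N$ are large. The experiments of [15] use $\rho=5$ and independent uniform irrelevant features. In that model Theorem 1(d) asymptotically allows almost $D^6$ irrelevant features, while (1) allows $o(D/d)$.

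**Remark 2.** The screening needs little tuning. For every $u\in[\log D,(1+\rho-\varepsilon)\log D]$ and $k\in A$, the proof gives
$$\Pr(F(k)\ne A)\le 2D_1e^{-u}+D^{-2}.\tag{5}$$

**Remark 3.** Theorem 2 drops the assumption of [15] that the corrupted samples are independent. For fixed $\rho$ and $\delta$, it improves (1) by a factor of order $d\log(DN)$, and its dimension condition agrees with (4) up to a constant. Its constants are large, and we do not claim that the algorithm is practical. For features that are not sign-blind, it does not replace (1) when $\rho<\rho_0$ or $D<C\rho d\log N$.

## 4 Roadmap of the Proof

This section reduces the theorems to five lemmas, which are proved in the supplementary material.

### 4.1 Sign-blind features

For $k\in A$, let $S^\circ(k)$ and $F^\circ(k)$ be the sets that screening would produce from $X_A$ alone.

**Lemma 1.** *If $X_O$ is sign-blind, then $\Pr(F(k)\ne F^\circ(k))\le2D_1e^{-u}$.*

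**Lemma 2.** *Under the conditions of Theorem 1 on $D$ and $N$, if $\log D\le u\le(1+\rho-\varepsilon)\log D$, then $\Pr(F^\circ(k)\neq A)\le D^{-2}$.*

The exponent $1+\rho$ comes from Lemma 2. A true feature is attracted by $\{k\}$ with probability roughly $e^{-u/(1+\rho)}$, so a seed exists as long as $e^u$ is well below $D^{1+\rho}$. The two lemmas give (5), from which Theorem 1 follows.

### 4.2 Arbitrary features

The next three lemmas assume the conditions of Theorem 2. They hold for all $X_O$, on an event of probability at least $1-p_0$ that depends only on the clean data. We call $T$ *close* to $I_l$ if $|T\triangle I_l|\le\eta n$, where $\eta=\eta(\delta)>0$ is a small constant.

**Lemma 3** (Assignment). *There is a polynomial-time procedure such that $\operatorname{Assign}(T)=I_l$ whenever $T$ is close to $I_l$.*

This is where the threshold $D_1=D$ appears. The procedure regresses each sample on the columns in $T$. It finds descent directions from moments conditioned on intervals, an idea used for multi-index models in [6]. It controls these moments by sums of top eigenvalues, as in [5].

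**Lemma 4** (Candidates). *In polynomial time one can list sets of samples such that every cluster has a close set in the list.*

The irrelevant features add a positive semidefinite matrix to the Gram matrix of the samples. By the Schur product theorem, they cannot remove a cluster from its entrywise square. We combine this observation with minimum-norm weights from list-decodable learning [13] and with eigenspace enumeration [2].

**Lemma 5** (Validation). *There is a polynomial-time test on $n$-element sets that every cluster passes. Every set that passes is close to a cluster.*

The test compares cardinality with rank, in the spirit of [10].

**Proof of Theorem 2.** For each $T$ in the list, compute $T'=\operatorname{Assign}(T)$. If $|T'|=n$ and $T'$ passes the test, output $\operatorname{Assign}(T')$. Every output is a cluster by Lemmas 5 and 3. Every cluster is output by Lemmas 4, 3 and 5. ∎

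## 5 Conclusion and future work

Subspace clustering remains possible in polynomial time when the irrelevant features far outnumber the true ones, provided they are sign-blind. For arbitrary features and dense enough sampling, it is possible up to the point where half of the features are irrelevant.

Three questions remain. We do not know whether the exponent $1+\rho$ is optimal among polynomial-time methods, or whether Theorem 2 holds for every $\rho>1$. Our proofs also rely on random subspaces, so the semi-random model is left open.

## References

[1] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[2] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

[3] Z. Charles, A. Jalali, R. Willett. Sparse subspace clustering with missing and corrupted data. arXiv:1707.02461.

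[4] Y. Chen, C. Caramanis, S. Mannor. Robust sparse regression under adversarial corruption. *ICML*, 2013.

[5] Y. Cherapanamjeri, S. Mohanty, M. Yau. List decodable mean estimation in nearly linear time. *FOCS*, 2020.

[6] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475. See also I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis, arXiv:2502.09525.

[7] B. Efron. Student's t-test under symmetry conditions. *JASA*, 1969.

[8] E. Elhamifar, R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI*, 2013.

[9] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[11] R. Heckel, H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*, 2015.

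[12] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.

[13] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

[14] G. Lerman, T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.

[15] C. Qu, H. Xu. Subspace clustering with irrelevant features via robust Dantzig selector. *NIPS*, 2015.

[16] M. Rahmani, G. Atia. Coherence Pursuit: fast, simple, and robust principal component analysis. arXiv:1609.04789.

[17] M. Soltanolkotabi, E. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[18] M. Soltanolkotabi, E. Elhamifar, E. Candès. Robust subspace clustering. *Ann. Statist.*, 2014.

[19] M. Tsakiris, R. Vidal. Theoretical analysis of sparse subspace clustering with missing entries. *ICML*, 2018.

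[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] Y.-X. Wang, H. Xu. Noisy sparse subspace clustering. *ICML*, 2013.

---

# Supplementary Material

We use standard concentration inequalities and net bounds from [20], together with the following consequence of the main theorem of [12]. If $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$, then for every fixed matrix $\Phi$,
$$\Pr\big(\|\Phi\xi\|>\|\Phi\|_F+\sqrt{2u}\,\|\Phi\|\big)\le e^{-u}.\tag{6}$$

We also use that, almost surely, every $r\times r$ minor of $X_A$ with $r\le d$ is nonzero. Indeed, any $r$ clean points are almost surely linearly independent. Their span is uniformly distributed, so it projects injectively onto any $r$ given coordinates.

**Lemma 6.** *Let $\theta_l$ be independent uniform unit vectors in $\mathbb R^p$, and let $\sum r_l^2=1$. For a universal constant $C$ and all $t>0$, with probability at least $1-5e^{-t}$,*
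$$\Big|\,\big\|\textstyle\sum_l r_l\theta_l\big\|-1\Big|\le C\big(\sqrt{t/p}+t/p\big).$$

*Proof.* Write $\theta_l=g_l/\|g_l\|$ with standard Gaussian vectors $g_l$. The numbers $\xi_l=\|g_l\|/\sqrt p-1$ are independent of the $\theta_l$, and
$$\sum r_l\theta_l=g/\sqrt p-\sum r_l\xi_l\theta_l,$$
where $g=\sum r_lg_l$ is standard Gaussian. Let $\bar\xi^2=\sum r_l^2\xi_l^2$. Since $\mathbb Ee^{cp\xi_l^2}\le2$, convexity gives $\mathbb Ee^{cp\bar\xi^2}\le2$. Hence both $\bar\xi$ and $|\|g\|/\sqrt p-1|$ are at most $C\sqrt{t/p}$, except with probability $4e^{-t}$. Given the $\xi_l$, the last sum is sub-Gaussian with variance proxy $\bar\xi^2/p$. By (6), its norm is at most $\bar\xi(1+\sqrt{2t/p})$, except with probability $e^{-t}$. ∎

By conditioning on their lengths, Lemma 6 applies to any sum of independent rotation-invariant vectors.

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

Replace $X_A$ by $X_A\operatorname{diag}(\xi)$, where $\xi$ is an independent uniform sign vector. This does not change the law of the data. Condition on the original pair $(X_A,X_O)$.

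For $h,m\in A$, the products $X_{hj}X_{mj}$ do not depend on $\xi$, and hence neither does $S^\circ(k)$. For $S\in\{\{k\},S^\circ(k)\}$ and $m\in O$, the matrix in test (2) is $\Phi\operatorname{diag}(\xi)$ with $\Phi$ fixed. Its two norms do not depend on $\xi$. By (6), $S$ attracts $m$ with probability at most $e^{-u}$. If none of these $2D_1$ events occurs, then $S(k)=S^\circ(k)$ and $F(k)=F^\circ(k)$. ∎

### A.2 Proof of Lemma 2

Let $\sigma^2=N/D^2$. We may assume that $D$ is large in terms of $\rho$ and $\varepsilon$, and $o(1)$ refers to $D\to\infty$.

Write $Z=O_*(a)$ if $\|Z\|_{L^q}\le C(\rho)q^{C'}a$ for all $q\ge2$, with $C'$ universal. We use the following rules.

- Such bounds multiply, by Hölder's inequality.
- A sum of $m$ conditionally independent, conditionally centered $O_*(a)$ terms is $O_*(a\sqrt m)$, by the Marcinkiewicz–Zygmund inequality.
- An $O_*(a)$ variable is at most $a(\log D)^{C'+1}$ in absolute value, except with probability $D^{-10}$, by Markov's inequality.
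- A uniform unit vector $\theta\in\mathbb R^p$ satisfies $\sqrt p\,\theta_1=O_*(1)$ and $p\sum_{i\le d}\theta_i^2=d+O_*(\sqrt d)$.

**Bounding $\|\Phi\|_F$ and $\|\Phi\|$**

Fix orthonormal $v,v'\in\mathbb R^D$, and put $y_l=U_l^Tv$ and $y_l'=U_l^Tv'$. The variables $D^2\langle v,x_j\rangle^2\langle v',x_j\rangle^2$ are $O_*(1)$. Given the $U_l$, they are independent, and for $j\in I_l$ the conditional mean is
$$h_l=\frac{D^2\big(\|y_l\|^2\|y_l'\|^2+2\langle y_l,y_l'\rangle^2\big)}{d(d+2)}=1+O_*(d^{-1/2}).$$
The last equality uses the fourth rule and polarization. The $h_l$ are independent with mean $D/(D+2)$, so $n\sum_l(h_l-\mathbb Eh_l)=O_*(n\sqrt{L/d})=O_*(\sqrt N)$. Therefore
$$\sum_j\langle v,x_j\rangle^2\langle v',x_j\rangle^2=\sigma^2\Big(\frac D{D+2}+O_*(N^{-1/2})\Big).$$

Apply this with $v'=e_m$ and $v\in\{e_h,(e_h\pm e_{h'})/\sqrt2\}$, for all distinct $h,h',m\in A$. If $C_0$ is large enough, then except with probability $D^{-6}$, for all $m\in A$ and $h,h'\in A\setminus\{m\}$,
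$$\Big|\sum_jX_{hj}X_{h'j}X_{mj}^2-\sigma^2\mathbf 1_{h=h'}\Big|\le\sigma^2(\log D)^{-3}.$$
These sums are the entries of $\Phi\Phi^T$, and $s=O(\log^2D)$. Thus, uniformly over $S\subset A$ with $1\le|S|\le s$ and $m\in A\setminus S$,
$$\|\Phi\|_F+\sqrt{2u}\,\|\Phi\|\le(1+o(1))\big(\sqrt{|S|}+\sqrt{2u}\big)\sigma.\tag{7}$$

**Bounding the inner products**

Let $\Gamma=X_AX_A^T$ and $B_l=[b_j]_{j\in I_l}$. Fix $m\in A\setminus\{k\}$, and let $P$ project onto $\operatorname{span}(e_k,e_m)$. For a fixed unit vector $v$ in this plane,
$$(I-P)\Gamma v=\sum_l(I-P)U_lz_l,\qquad z_l=B_lB_l^TU_l^Tv.\tag{8}$$
The summands are independent and rotation invariant in the orthogonal complement of the plane. Moreover,
$$\mathbb E\,D\|z_l\|^2=\mathbb E\operatorname{tr}\big((B_lB_l^T)^2\big)=n+n(n-1)/d=n(1+\rho).$$

To control the fluctuation, let $y$ be the direction of $U_l^Tv$ and put $t_j=\langle b_j,y\rangle$. Then
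$$B_lB_l^Ty=\Big(\sum_{j\in I_l} t_j^2\Big)y+\sum_{j\in I_l} t_j(b_j-t_jy).$$
Both $\sum t_j^2$ and $\sum t_j^2(1-t_j^2)$ equal $\rho+O_*(d^{-1/2})$. Given $y$ and the $t_j$, Lemma 6 applies to the second sum in $y^\perp$. It gives $\|B_lB_l^Ty\|^2=\rho^2+\rho+O_*(d^{-1/2})$, which also holds trivially for $d=1$. Hence $D\|z_l\|^2$ is within $O_*(\sqrt d)$ of its mean, and
$$D\sum_l\|z_l\|^2=N(1+\rho)+O_*(\sqrt N).$$

Choose $\eta_1>0$ so small that $\alpha_0^2=(1-5\eta_1)(1+\rho)$ satisfies
$$\alpha_0^2\ge1+\rho-\varepsilon/2,\qquad(1-\eta_1)\alpha_0^2>1.$$
Since $D\ge C(d+\log N)$, we have $\max_l\|PU_l\|_F^2\le\eta_1$ except with probability $D^{-10}$. Lemma 6 applied to (8) now shows that, except with probability $O(D^{-10})$,
$$\|(I-P)\Gamma v\|^2=(1\pm2\eta_1)(1+\rho)D\sigma^2.$$

Let $Y=[Y_1,Y_2]$ consist of columns $k$ and $m$ of $\Gamma$, with rows $k$ and $m$ removed. Taking $v=e_k,\ e_m,\ (e_k\pm e_m)/\sqrt2$ gives $Y^TY\succeq(1-4\eta_1)(1+\rho)D\sigma^2I$.

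The law of $Y$ is invariant under left rotations. So the orthonormal factor in its QR decomposition can be realized by applying Gram–Schmidt to independent standard Gaussian vectors $g,g'\in\mathbb R^{D-2}$. The diagonal entries of the triangular factor are at least the smallest singular value of $Y$. Also $\|g\|,\|g'\|\le(1+o(1))\sqrt D$ except with probability $D^{-10}$. Thus, except with probability $O(D^{-10})$, there are random scalars with
$$Y_1=\alpha g,\qquad Y_2=\alpha'g'+\alpha''g,\qquad \alpha,\alpha'\ge\alpha_0\sigma.\tag{9}$$

**The seed**

Use (9) for any one $m$. By (7), $\{k\}$ attracts $h$ whenever $|\Gamma_{hk}|$ exceeds a deterministic level $(1+o(1))\sqrt{2u}\,\sigma$. This happens if $|g_h|>(1+o(1))\sqrt{2u}/\alpha_0$. The latter events are independent, each with probability
$$e^{-(1+o(1))u/\alpha_0^2}\ge D^{-1+c},\qquad c=c(\rho,\varepsilon)>0.$$
By Chernoff's bound, at least $s$ of them occur, except with probability $D^{-10}$. In that case $S^\circ(k)$ is the set of the $s$ indices $h\ne k$ with the largest $|\Gamma_{hk}|$.

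**The remaining true features**

Now use (9) for each $m\ne k$. Let $S$ index the $s$ largest entries of $|g|$. If $m\notin S^\circ(k)$, then $S=S^\circ(k)$.

The set $S$ depends only on $g$. So the component of $g'_S$ orthogonal to $g_S$ has squared norm distributed as $\chi^2_{s-1}$. As $s\ge\log^2D$, this is at least $(1-\eta_1)s$ except with probability $D^{-10}$. Then
$$\|\Phi\mathbf 1\|=\|(Y_2)_S\|\ge\alpha_0\sqrt{(1-\eta_1)s}\;\sigma.$$
Since $u=o(s)$, this exceeds the right side of (7), so $m$ is attracted. A union bound over $m$ gives total failure probability $D^{-6}+O(D^{-9})\le D^{-2}$. ∎

### A.3 Selecting a candidate

Lemmas 1 and 2 give (5), and hence (a). Markov's inequality, applied to the number of $k\in A$ with $F(k)\ne A$, gives (b), since there are $M$ votes in total.

For (c), sum (5) over $k\in A$. With the stated probability all $D$ true features vote for $A$, and fewer than $D$ votes remain.

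For (d), suppose that $A$ is a candidate and that SSC on $X_A$ has the subspace detection property. A basic solution of (3) uses linearly independent columns. Here they lie in one $d$-dimensional subspace, so $A$ is admissible.

Next consider any $(d+1)\times(d+1)$ submatrix of $X$ that contains an irrelevant row. Its at most $d$ true rows are almost surely independent. Its determinant is then a nonzero polynomial in the irrelevant entries, and so is almost surely nonzero. Thus, if $|F|>d$ and $F$ meets $O$, any $d+1$ columns of $X_F$ are independent and $F$ is not admissible. All admissible candidates are therefore subsets of $A$. ∎

## B Proof of the lemmas for Theorem 2

### B.1 Properties of the clean data

Let $B_Q=[b_j]_{j\in Q}$ and $B_l=B_{I_l}$. Let $\Sigma$ be the $N\times N$ block-diagonal matrix with blocks $B_l^TB_l$, and put $\|v\|_\Sigma^2=v^T\Sigma v$. For nonnegative row weights $w$, write $|w|=\sum w_k$ and $W=\operatorname{diag}(w)$. Set
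$$\kappa=\frac{\delta^{3/2}}{100},\qquad\gamma=\frac\delta{11},\qquad\tau=\frac{\sqrt\gamma}4,\qquad a=\sqrt{2\log(8/\tau^2)}.$$

The remaining constants depend only on $\delta$ and are chosen in this order: $q$ and $\eta$ in B.2, then $K\geq 2$ in B.3, then $\rho_0$, and finally $C$.

**Lemma 7.** *There is a universal constant $C_1\ge1$ such that, with probability at least $1-p_0$, the following hold for all $l$.*

*(E1) $\|B_lB_l^T/\rho-I\|\le C_1\rho^{-1/4}$, and $\|B_Q\|^2\le C_1\rho\big(\sqrt{|Q|/n}+\rho^{-1/2}\big)$ for all $Q\subset I_l$.*

*(E2) If $v$ has at most $Kn$ nonzero entries and $R\subset A$ has $|R|\ge\delta D/2$, then $\kappa\|v\|_\Sigma\le\|X_Rv\|\le2\|v\|_\Sigma$.*

*(E3) For $q'\in\{1,q\}$, all $V\in\mathbb R^{d\times q'}$ with $\|V\|\le1$, and all $w\in[0,1]^A$,*
$$\|W^{1/2}\sqrt D\,U_lV\|_F\le(\sqrt{q'}+a)\sqrt{|w|}+\tau\sqrt D.$$

*Proof.* (E1). Let $|Q|=m$. By [20, Theorem 4.6.1], the singular values of $\sqrt d\,B_Q^T$ lie within $O(\sqrt d+t)$ of $\sqrt m$, except with probability $2e^{-t^2}$. For the first claim take $Q=I_l$ and $t^2=\sqrt\rho d$. For the second take $t^2=2m\log(en/m)+\sqrt\rho d$, use $m\log(en/m)\le2\sqrt{mn}$, and sum over the at most $(en/m)^m$ sets of each size. The total failure probability is at most $4Le^{-\sqrt\rho d}\le Ne^{-\sqrt\rho d}$.

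(E2). Condition on the $b_j$ and fix $v$ with $\|v\|_\Sigma=1$. The vector $X_Av$ is rotation invariant, so its direction can be written as $g/\|g\|$ with $g$ standard Gaussian. By Lemma 6 and standard tail bounds, the following hold except with probability $O(e^{-c\delta^2D})$:

- $3/4\le\|X_Av\|\le5/4$ and $\|g\|\le2\sqrt D$;
- at most $\delta D/4$ coordinates have $|g_k|\le\delta/10$.

Then $\|X_Rv\|\ge\frac3{160}\delta^{3/2}\geq\frac32\kappa$ for every permitted $R$.

For each of the at most $N^{Kn}$ maximal supports, take a $\kappa/4$-net of the unit sphere of $\|\cdot\|_\Sigma$. We work modulo the null space of this seminorm, on which $X_A$ vanishes. Each net has at most $(1+8/\kappa)^{Kn}$ points. The bounds on the nets extend to all unit vectors, giving first the upper bound $2$ and then the lower bound $\frac32\kappa-2\cdot\frac\kappa4=\kappa$. For large $C$ the failure probability is at most $1/N$.

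(E3). Write $\sqrt D\,U_l=G(G^TG/D)^{-1/2}$ with $G$ a standard Gaussian $D\times d$ matrix. For a matrix $Y$ with rows $Y_k$, let
$$\varphi(Y)^2=\sum_k\big(\|Y_k\|-\sqrt{q'}-a\big)_+^2.$$
The function $\varphi$ is 1-Lipschitz in the Frobenius norm, and $\|W^{1/2}Y\|_F\le(\sqrt{q'}+a)\sqrt{|w|}+\varphi(Y)$. So it suffices to bound $\varphi(\sqrt D\,U_lV)$.

For fixed $V$, Gaussian concentration in each row gives $\mathbb E\varphi(GV)^2\le2De^{-a^2/2}=\tau^2D/4$. Gaussian concentration in $G$ then gives $\varphi(GV)\le\frac34\tau\sqrt D$, except with probability $e^{-\tau^2D/32}$. Take a union bound over a Frobenius $\tau/20$-net of $\{\|V\|\le1\}$, of size at most $(1+40\sqrt q/\tau)^{dq}$.

Except with probability $O(e^{-c(\delta)D})$, we also have $\|G\|\le2\sqrt D$ and $\|(G^TG/D)^{-1/2}-I\|\le\tau/(20\sqrt q)$. Then every $\sqrt D\,U_lV$ is within Frobenius distance $\tau\sqrt D/5$ of $GV'$ for some net point $V'$. This proves (E3). For large $C$, the failure probability over all $l$ is at most $1/N$. ∎

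From now on we assume (E1)–(E3) and the almost sure statement on minors. The rest of the argument is deterministic.

### B.2 Proof of Lemma 3

**Constants**

Put
$$\omega=\kappa/4,\qquad\zeta=\omega\sqrt{\delta/8},\qquad\mu_0=\frac{\gamma}{16(1+a)^2}.$$
Cover $[-\sqrt{8/\mu_0},\sqrt{8/\mu_0}]$ by $n_0$ disjoint intervals of length $\gamma\zeta/4$, and let $\mu=\mu_0/(2n_0)$. Choose an integer $q$ with $(a+\tau/\sqrt\mu)/\sqrt q\le\gamma/6$. Set
$$\lambda=\frac\gamma{\sqrt{2q}},\qquad J=\lceil(\lambda\zeta)^{-2}\rceil,\qquad\nu=\min\Big\{\frac{\gamma\sqrt\mu}6,\frac{\gamma\zeta}{6J}\Big\}.$$

**The procedure**

If $|T|<q$, return the empty set. Otherwise let $Z=\sqrt{D/\rho}\,X_{\cdot,T}$, with rows $z_k$. For each sample $j$, put $y=\sqrt D\,X_{\cdot,j}$ and build a tree of vectors $\beta\in\mathbb R^T$, with root $0$ and depth $J$.

At a node $\beta$, compute the residual $r=y-Z\beta$. Each of the $n_0$ intervals defines a *bin*, namely the rows whose residual lies in it. On each bin, maximize $|w|$ over weights in $[0,1]$ subject to
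$$\text{the sum of the $q$ largest eigenvalues of }\sum_kw_kz_kz_k^T\ \le\ (1+\gamma)q|w|.\tag{10}$$
This is a convex program. The *directions* of the bin are $q$ top orthonormal eigenvectors of this matrix, together with the normalization of $\sum w_kz_k$ if it is nonzero. The children of $\beta$ are $\beta\pm\lambda\zeta v$, over all directions $v$ of all bins. The size of the tree depends only on $\delta$.

We put $j$ in $\operatorname{Assign}(T)$ if, at some node, at least $(1-\delta/2)D$ rows have $|r_k|\le\omega$.

**The structure of $Z_A$**

Let $T$ be close to $I_l$, and write $\Omega=\sqrt D\,U_l$. We choose $\eta\le1/2$ small and $\rho_0\ge\max(2q,2/\eta)$ large so that
$$Z_A=\Omega E+\Xi,\quad EE^T=I_d,\quad\|\Xi\|\le\nu\sqrt D,\quad\|B_{T\cap I_{l'}}\|\le\nu\sqrt\rho\ \ (l'\ne l).\tag{11}$$

To see that this is possible, let $E_0$ have columns $b_i/\sqrt\rho$ for $i\in T\cap I_l$, and zero columns elsewhere in $T$. By (E1), $\|E_0E_0^T-I\|=O(\sqrt\eta+\rho^{-1/4})$. The same bound holds for $\|E-E_0\|$, where $E=(E_0E_0^T)^{-1/2}E_0$. By (E2) and (E1),
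$$\frac{\|Z_A-\Omega E_0\|}{\sqrt D}\le2\max_{l'\ne l}\frac{\|B_{T\cap I_{l'}}\|}{\sqrt\rho}=O(\eta^{1/4}+\rho^{-1/4}).$$
The implied constants are universal, so (11) follows.

**Samples outside $I_l$ are rejected**

Suppose that $j\in I_{l'}$, $l'\neq l$, is accepted at a node $\beta$. At least $\delta D/2$ true rows have $|r_k|\le\omega$. We have $r=\sqrt D\,Xv$ with $v=e_j-\beta/\sqrt\rho$, so (E2) gives $\|v\|_\Sigma\le\omega/\kappa=1/4$. However, $\|\beta\|\le J$, and block $l'$ alone gives $\|v\|_\Sigma\ge1-\nu J\ge1/2$ by (11). This is a contradiction.

**Samples in $I_l$ are accepted**

Let $j\in I_l$. At a node $\beta$ put $\Delta=b_j-E\beta$, so that $r_A=\Omega\Delta-\Xi\beta$.

*Claim.* If $\zeta\le\|\Delta\|\le1$, then some direction $v$ has $|\langle v,e\rangle|>\lambda$, where $e=E^T\Delta/\|\Delta\|$ is a unit vector.

Given the claim, one child decreases $\|\Delta\|^2$ by at least $2\lambda^2\zeta\|\Delta\|-\lambda^2\zeta^2\ge\lambda^2\zeta^2$. The root has $\|\Delta\|=1$, so some node has $\|\Delta\|<\zeta$. At that node $\|r_A\|\le(\zeta+\nu J)\sqrt D\le2\zeta\sqrt D$. At most $4\zeta^2D/\omega^2=\delta D/2$ true rows have $|r_k|>\omega$, so $j$ is accepted.

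We prove the claim in three steps.

*Step 1: almost all true weight is kept.* Let $w$ be the maximizer on a bin. Let $w'=1-w$ on the true rows of the bin, and $w'=0$ elsewhere. Suppose that $|w'|\ge\mu D$. For any $V$ with $q$ orthonormal columns, (11) and (E3), applied to $EV$, give
$$\|W'^{1/2}Z_AV\|_F\le(\sqrt q+a)\sqrt{|w'|}+\tau\sqrt D+\nu\sqrt{qD}\le(1+\gamma/3)\sqrt{q|w'|}.$$
So $w'$ satisfies (10). By subadditivity of the left side of (10), so does $w+w'$, contradicting maximality. Thus each bin loses less than $\mu D$ true weight.

Since $\|r_A\|\le2\sqrt D$, at most $\mu_0D/2$ true rows lie in no bin. Combine the weights of all bins into one vector $w$, with weight zero outside the bins. Then $\sum_{k\in A}(1-w_k)\le\mu_0D$.

Let $g=\Omega\Delta/\|\Delta\|$, so that $\|g\|^2=D$. By (E3) with $q'=1$,
$$\sum_{k\in A}(1-w_k)g_k^2\le\big((1+a)\sqrt{\mu_0}+\tau\big)^2D=\gamma D/4.$$
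Consequently
$$\sum_{k\in A}w_k(1+g_k^2)\ge(2-\gamma)D.\tag{12}$$

*Step 2: a lower bound.* Let $p_k=\langle z_k,e\rangle$. For a row in a bin, let $t_k$ be the left endpoint of its interval divided by $\|\Delta\|$. Define
$$\Theta=\sum_kw_k\frac{(1+t_kp_k)^2}{1+t_k^2}.$$
For real $t,p,g$ we have $(1+tp)/\sqrt{1+t^2}=\sqrt{1+t^2}+t(p-t)/\sqrt{1+t^2}$, and hence
$$\Big|\frac{1+tp}{\sqrt{1+t^2}}-\sqrt{1+g^2}\Big|\le|p-g|+2|g-t|.$$
For true rows in a bin, $p_k-g_k=(\Xi e)_k$ and $|g_k-t_k|\le\gamma/4+|(\Xi\beta)_k|/\zeta$. In the $w$-weighted Euclidean norm over $A$, the right side above is therefore at most $(\nu+\gamma/2+2\nu J/\zeta)\sqrt D\le\gamma\sqrt D$. The irrelevant rows contribute nonnegative terms to $\Theta$, so (12) gives
$$\Theta\ge(\sqrt{2-\gamma}-\gamma)^2D\ge(2-4\gamma)D.\tag{13}$$

*Step 3: an upper bound.* Suppose that the claim fails. Consider a bin of total weight $m$; the sums in this paragraph run over that bin. By (10), the top $q$ eigenvalues sum to at most $2qm$, and every other eigenvalue is at most $(1+\gamma)m$. By Cauchy–Schwarz, $\|\sum w_kz_k\|\le\sqrt{2q}\,m$. Hence
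$$\Big|\sum w_kp_k\Big|\le\lambda\sqrt{2q}\,m=\gamma m,\qquad\sum w_kp_k^2\le(2q\lambda^2+1+\gamma)m\le(1+2\gamma)m.$$

Since $t_k$ is constant on the bin, the bin contributes at most $(1+3\gamma)m$ to $\Theta$. Summing over the bins and using $M\le(2-\delta)D$ and $\delta=11\gamma$,
$$\Theta\le(1+3\gamma)(2-\delta)D\le(2-5\gamma)D.$$
This contradicts (13). ∎

### B.3 Proof of Lemma 4

Set $c_0=\kappa^4$, $C_2=4C_1$, and
$$\theta=\frac{c_0\eta}{24},\quad\Lambda=\frac{2C_2^2}\theta,\quad K_1=\Big\lceil\Big(\frac{8C_2}{c_0}\Big)^2\Big\rceil,\quad K_2=\Big\lceil\frac{4\Lambda}{c_0\eta}\Big\rceil,\quad K=K_1K_2.$$
We also require $\rho_0\ge(4C_2/\theta)^2$.

**Choosing row weights**

For weights $w$, let $G=X^TWX$ and $H_{ij}=dG_{ij}^2$. Minimize $\|w\|^2$ over $w\in[0,1]^M$ with $|w|=D$, subject to
$$\sum_{j\in Q}H_{ij}\le C_2n\big(\sqrt{|Q|/n}+\rho^{-1/2}\big)\quad\text{for all $i$ and all }|Q|\le K_1n.\tag{14}$$
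These constraints are convex in $w$, and a violated one can be found by sorting.

The indicator $\mathbf 1_A$ is feasible. Indeed, (E2) gives $\|X_{A,Q}^Tx_i\|^2\le4\max_l\|B_{Q\cap I_l}\|^2$, and (E1) applies. The minimizer therefore satisfies $\langle w,\mathbf 1_A-w\rangle\ge0$, so
$$\sum_{k\in A}w_k\ge\|w\|^2\ge D^2/M\ge D/2.$$

Let $v$ have at most $Kn$ nonzero entries. Then $v^TGv$ is at least the sum of the $\lfloor D/2\rfloor$ smallest numbers $(Xv)_k^2$ with $k\in A$. By (E2), this is at least $\kappa^2\|v\|_\Sigma^2$. Thus $G\succeq\kappa^2\Sigma$ on every principal submatrix of size at most $Kn$.

By the Schur product theorem, entrywise squaring preserves the order between positive semidefinite matrices. So for every such $v$ and every $l$,
$$v^THv\ge c_0d\,\Big\|\sum_{j\in I_l}v_jb_jb_j^T\Big\|_F^2\ge c_0\Big(\sum_{j\in I_l}v_j\Big)^2.\tag{15}$$
The last step uses $(\operatorname{tr}Y)^2\le d\|Y\|_F^2$ for $d\times d$ matrices $Y$.

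**Bounding the entries of $H$**

Let $\mathcal N(i)$ index the $\min(K_1n,N)$ largest entries in row $i$ of $H$. By (14), every other entry of the row is at most $2C_2/\sqrt{K_1}\le c_0/4$.

Call an entry *heavy* if it exceeds $\Lambda$, and let $h$ be the sum of the heavy entries in row $i$. They lie in $\mathcal N(i)$, and there are at most $h/\Lambda$ of them. By (14),
$$h\le C_2\sqrt{hn/\Lambda}+C_2n\rho^{-1/2}\le\frac h2+\frac{C_2^2n}{2\Lambda}+C_2n\rho^{-1/2}.$$
Hence $h\le\theta n$.

**Covering a cluster**

Let $Q\subset I_l$ with $|Q|\ge\eta n/2$. By (15) with $v=\mathbf 1_Q$, some $i$ has $\sum_{j\in Q}H_{ij}\ge c_0|Q|$. The entries outside $\mathcal N(i)$ contribute at most $c_0|Q|/4$, and so do the heavy entries. Therefore
$$|\mathcal N(i)\cap Q|\ge\frac{c_0|Q|}{2\Lambda}\ge\frac n{K_2}.$$
Apply this repeatedly to the uncovered part of $I_l$. We obtain a union $T_0$ of at most $K_2$ sets $\mathcal N(i)$ with $|I_l\setminus T_0|<\eta n/2$ and $|T_0|\le Kn$. The algorithm tries all such unions, of which there are at most $N^{K_2}$.

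**Extracting the cluster**

Let $\mathcal V$ be the span of the eigenvectors of $H_{T_0,T_0}$ with eigenvalue above $2\theta n$. The heavy part of this matrix is symmetric and nonnegative with row sums at most $\theta n$, so its norm is at most $\theta n$. The remainder has Frobenius norm at most $\Lambda Kn$. By Weyl's inequality, $\dim\mathcal V\le(\Lambda K/\theta)^2$.

Let $f\in\mathbb R^{T_0}$ be the indicator of $I_l\cap T_0$, and let $f_\perp$ be its component orthogonal to $\mathcal V$. By (15),
$$2\theta n\|f_\perp\|^2\ge f_\perp^TH_{T_0,T_0}f_\perp\ge c_0\langle f,f_\perp\rangle^2=c_0\|f_\perp\|^4.$$
So $\|f_\perp\|^2\le2\theta n/c_0$.

Take a $\sqrt{\theta n/c_0}$-net of the ball of radius $\sqrt n$ in $\mathcal V$. Its size can be bounded in terms of $\delta$ alone. For every net point $f'$, add $T=\{j\in T_0:f'_j>1/2\}$ to the list. Some net point has $\|f-f'\|^2\le3\theta n/c_0$, and for that point
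$$|T\triangle I_l|\le12\theta n/c_0+\eta n/2=\eta n.\qquad∎$$

### B.4 Proof of Lemma 5

Given $T$ with $|T|=n$, find a set $R$ of rows that maximizes
$$\Psi(R)=|R|-\frac{D-1}d\operatorname{rank}X_{R,T}.$$
The function $\Psi$ is supermodular, so this takes polynomial time [9]. The set $T$ passes if $|R|\ge D$ and $\operatorname{rank}X_{R,T}<2d$.

Let $T=I_l$. Every $R'\subset A$ has $\operatorname{rank}X_{R',T}=\min(|R'|,d)$. Thus $\Psi(A)=1$, and $\Psi(R')\le0$ for proper subsets $R'$ of $A$. Since
$$\Psi(R\cup A)\ge\Psi(R)+\Psi(A)-\Psi(R\cap A),$$
every maximizer contains $A$. Also $\Psi(R)\ge1$ gives $\operatorname{rank}X_{R,T}\le d(M-1)/(D-1)<2d$, because $\delta D>1$. So $I_l$ passes.

Conversely, suppose that $T$ passes. Then $|R\cap A|\ge\delta D$, and (E2) gives
$$2d>\operatorname{rank}X_{R,T}\ge\operatorname{rank}\Sigma_{T,T}=\sum_l\min(d,|T\cap I_l|).$$
As $n\ge2d$, one cluster $I_l$ contains more than $d$ points of $T$, and the other clusters together contain fewer than $d$. Hence $|T\triangle I_l|<2d\le\eta n$. ∎

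## C Proof of Proposition 3

Let $r=\lfloor M/D\rfloor$. Stack $r$ independent clean matrices, each with its own fixed partition into clusters, and fill the remaining rows with zeros. This single distribution is a valid instance with any one of the $r$ blocks as $X_A$, and in each case $X_O$ is independent of the clean data. A list of $\ell$ feature sets contains at most $\ell$ of the blocks. Averaging over the blocks proves (b).

For (a) we have $r\ge2$. Obtain the second partition from the first by exchanging two samples $i$ and $j$ of different clusters. The two partitions differ, and no other sample shares a cluster with $i$ in both. So no output can be the correct partition for both instances, and none can have the subspace detection property for both. On one of the two instances the success probability is at most $1/2$. ∎
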